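# The Optimal Trade-off between Label-Noise Robustness and Learning Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fisher–Rao loss was proposed as a compromise between robustness to label noise and learning speed. We ask what the best compromise is when both the loss and the Riemannian metric used for gradient descent may be chosen freely. We consider bounded losses that are largest at confident mistakes. Robustness is measured by the oscillation $D$ of the sum of the loss over the $K$ classes, and speed by a condition number $\kappa$. For convex functions of the probability of the labelled class, bounded $\kappa$ forces $D$ to be at least of order $\sqrt K$ in every geometry, so the Fisher–Rao loss has the optimal order among them. For general losses and each $\kappa\ge2$, the optimum is $(1+o(1))\,\kappa^{-1}\log K$. At $\kappa=2$, the condition number of the Hellinger loss in the Fisher metric, an explicit loss reduces $D$ from $\sqrt K-1$ to $\log\sqrt K$. This is within $0.02$ of the optimum for every $K$.

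**Keywords:** Classification, condition number, Fisher–Rao loss, information geometry, label noise, natural gradient

## 1 Introduction

A loss is insensitive to uniform label noise if its sum over all classes is constant [1]. The mean absolute error (MAE) has this property, but trains slowly. Many losses have therefore been designed to keep most of its robustness while being easier to optimise, among them the $q$-cross entropy [2] and the families in [3, 4].

Miyamoto, Meneghetti and Costa [5] approached the problem geometrically, taking as loss the squared Fisher–Rao distance to the label. They bounded the degradation caused by noise and observed that the bound vanishes as the number $K$ of classes grows. It has order $K^{-1/2}$ for the Fisher–Rao and Hellinger losses, whereas it does not vanish for the mean squared error (MSE). They also noticed that the more robust losses in their comparison have the smaller gradients.

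Other results on this tension fix either the family of losses or the geometry. Lin and Ie [6] estimated, along the $q$-cross entropy family, the times that gradient flow takes to fit correct and incorrect labels. Under natural assumptions, the only loss with constant sum that is convex in the logits is the linear unhinged loss, which is unbounded below [7, 8]. These results leave open whether another loss, another parametrisation or a natural gradient [9] could remove the trade-off. They also do not tell whether the rate $K^{-1/2}$ can be improved without slowing down learning.

In this work, we optimise over the loss and the geometry together, a problem that does not seem to have been considered. We show that the trade-off persists in every geometry. Among convex functions of the labelled probability, the Fisher–Rao loss is asymptotically optimal at its own condition number, up to a factor $4/\pi$. However, the barrier $K^{-1/2}$ is particular to that class. For every condition number $\kappa\ge2$, the best rate is $\log K/(\kappa K)$, including the leading constant. It is attained by a new loss, which is convex for an explicit piecewise flat metric on the simplex.

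Section 2 defines the condition number of a loss in a given geometry. Section 3 proves the lower bounds, and Section 4 constructs the matching loss and states the main result, Theorem 9. Section 5 discusses what remains open.

## 2 Geometry of the Output Space

Let $K\ge2$. We write $\Delta$ for the open probability simplex in $\mathbb R^K$, $e^{(j)}$ for the one-hot vectors, $\mathbf 1$ for the all-ones vector and $\mathbf 1_I$ for the indicator vector of a set $I$.

The outputs of a classifier lie in a connected smooth manifold $M$ of any finite dimension, such as $\Delta$ or the space of logits. A *loss* is a map $L=(L_1,\dots,L_K)\colon M\to[0,1]^K$ with locally Lipschitz derivative, where $L_y(z)$ is the cost of the output $z$ when the label is $y$.

We call $L$ *standardised* if every vector $\mathbf 1-e^{(j)}$ lies in the closure of $L(M)$. Thus a confident correct prediction costs $0$, and a confident mistake has the maximal cost $1$. All the bounded losses in [5] are standardised after rescaling. The role of this condition is examined in Appendix A.

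A locally Lipschitz Riemannian metric $g$ on $M$ is *admissible* for $L$ if, for every $\nu\in\mathbb R_+^K$, the gradient descent flow of $\sum_i\nu_iL_i$ exists for all positive times from every starting point. In other words, training never leaves the output space. Gradients, their norms and Hessians on $M$ refer to $g$. Hessians exist almost everywhere, and inequalities involving them are meant in that sense.

We say that $L$ is *$\kappa$-conditioned* if there are an admissible metric and constants $\mu,\beta>0$, with $\beta/\mu\le\kappa$, such that
$$
\|\nabla L_i\|^2\ge2\mu L_i,\qquad -\beta g\preceq\operatorname{Hess}L_i\preceq\beta g,\qquad 1\le i\le K. \tag{1}
$$
These are the Polyak–Łojasiewicz and smoothness conditions [10]. Scaling $g$ amounts to changing the learning rate, and leaves $\beta/\mu$ unchanged. If the scale is fixed by $\beta=1$, the gradient flow of $L_y$ reduces it at least as fast as $e^{-2t/\kappa}$. The loss is *convex* for $g$ if $\operatorname{Hess}L_i\succeq0$ for all $i$, which for a smooth metric is geodesic convexity.

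The MSE loss $\frac12\|p-e^{(y)}\|_2^2$ satisfies (1) with $\mu=\beta=1$ for the Euclidean metric on $\Delta$. For the Fisher metric, put $z_i=\sqrt{p_i}$ on the unit sphere and $\vartheta=\arccos z_y$. Then $\|\nabla\vartheta^2\|^2=4\vartheta^2$, and the eigenvalues of $\operatorname{Hess}\vartheta^2$ are $2$ and $2\vartheta\cot\vartheta\in[0,2]$. Hence the Fisher–Rao loss $4\vartheta^2/\pi^2$ is $1$-conditioned. The Hellinger loss $1-z_y$ has squared gradient norm $1-z_y^2$ and Hessian $z_yg$, so it is $2$-conditioned. In all three cases, coordinates decay at most exponentially along the flows, so the metrics are admissible.

## 3 Robustness and Learning Speed

### 3.1 Robustness to Label Noise

Define the *defect* of a loss by
$$
D(L):=\sup_M\sum_{i=1}^KL_i-\inf_M\sum_{i=1}^KL_i .
$$
The bounds of [2, 5] depend on the loss only through this quantity. In the notation of [5], they are $A=\eta D/(K-1)$ and $B=-\eta D/(K-1-\eta K)$.

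Write the uniform noise rate as $\eta=\alpha(1-1/K)$, with $0\le\alpha<1$. Let $R$ and $R^\eta$ be the clean and noisy risks, and let $f^*$ and $\hat f$ minimise them over a class of classifiers. The upper bound below is that of [2, 5]. We add a lower bound to show that the defect measures actual degradation.

**Proposition 1.** *Let $L$ be standardised, with defect $D$. The supremum of $R(\hat f)-R(f^*)$ over all data distributions and classes lies between*
$$
\frac{\alpha D}{(1-\alpha)K+D}\qquad\text{and}\qquad\frac{\alpha D}{(1-\alpha)K}.
$$

*Proof.* The upper bound follows from $R^\eta(\hat f)\le R^\eta(f^*)$ and the identity
$$
R^\eta(f)=(1-\alpha)R(f)+\frac\alpha K\,\mathbb E\sum_iL_i(f(x)).
$$
For the lower bound, assume $d:=D/K>0$, and take two inputs and two classifiers. The first input has probability $1-\tau$ and a uniformly distributed label. There, $f_1$ nearly maximises $\sum_iL_i$ and $f_2$ nearly minimises it. The second input has probability $\tau$ and label $1$. There, the loss vector of $f_j$ is close to $\mathbf 1-e^{(j)}$. Up to arbitrarily small errors,
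$$
R(f_2)-R(f_1)=\tau-(1-\tau)d,\qquad R^\eta(f_2)-R^\eta(f_1)=(1-\alpha)\tau-(1-\tau)d .
$$
Thus $\hat f=f_2$ for $\tau<d/(1-\alpha+d)$. Letting $\tau$ increase to this value gives the claim. ∎

The degradation is therefore governed by $D/K$, and our problem is to determine
$$
D^*(K,\kappa):=\inf\{D(L)\mid L\text{ is standardised and }\kappa\text{-conditioned}\}.
$$

### 3.2 The Cost of Learning Speed

In this subsection, $L$ is standardised and $\kappa$-conditioned. We scale the metric so that (1) holds with $\mu=2$ and $\beta=2\kappa$. Put $F_k:=L_1+\dots+L_k$ and $V_k:=\inf F_k$. The next lemma collects standard consequences of (1), the last being Łojasiewicz's length estimate, cf. [10].

**Lemma 2.**

1. *There are points $z_n$ with $F_k(z_n)\to V_k$ and $\|\nabla F_k(z_n)\|\to0$.*
2. *If a path of length at most $s$ joins $z$ to $z'$, then $F_k(z')\le F_k(z)+s\|\nabla F_k(z)\|+k\kappa s^2$.*
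3. *For every $z$, $i$ and $\delta>0$, a path of length at most $\max\{\sqrt{L_i(z)}-\delta,0\}$ joins $z$ to a point where $L_i\le\delta^2$.*

*Proof.* For item 1, run the gradient flow of $F_k$ from a near-minimiser. Along it, $F_k$ does not increase and $\int_0^\infty\|\nabla F_k\|^2\,dt<\infty$.

For item 2 and $c>0$, the function $\chi=(\|\nabla F_k\|^2+c)^{1/2}$ is locally Lipschitz. Its differential $\operatorname{Hess}F_k(\nabla F_k,\cdot)/\chi$ has norm at most $2k\kappa$ almost everywhere. As $g$ is continuous, $\chi$ is $2k\kappa$-Lipschitz with respect to length. Let $c\to0$ and integrate the resulting bound on $\|\nabla F_k\|$ along the path.

For item 3, follow the gradient flow of $L_i$. By (1), $L_i\to0$ and $\frac d{dt}\sqrt{L_i}\le-\|\nabla L_i\|$. So $\sqrt{L_i}$ decreases by at least the length travelled. ∎

The general lower bound follows by bringing in one class at a time, much as in the inductive mean of Sturm [11].

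**Proposition 3.** *Every standardised $\kappa$-conditioned loss satisfies*
$$
D(L)\ge\sum_{k=1}^{K-1}\frac1{k\kappa+1}.
$$

*Proof.* Let $s=1/(k\kappa+1)$ and take the points $z_n$ of Lemma 2 for $F_k$. Since $L_{k+1}\le1$, a path of length at most $s$ joins $z_n$ to a point where $L_{k+1}\le(1-s)^2$. Item 2 gives, as $n\to\infty$,
$$
V_{k+1}\le V_k+k\kappa s^2+(1-s)^2=V_k+1-\frac1{k\kappa+1}. \tag{2}
$$
Sum over $k$, and use $V_1=0$ and $\sup F_K\ge K-1$. ∎

In particular, no geometry gives the MAE loss a finite condition number. Much more is true for losses of the form $h(p_y)$ studied in [5], which include the Fisher–Rao loss and the $q$-cross entropies with $0\le q<1$.

**Proposition 4.** *Let $K\ge3$ and $L_i(z)=h(p_i(z))$, where $p$ maps $M$ onto $\Delta$. Suppose that $h$ is continuous, convex and strictly decreasing on $[0,1]$, with $h(0)=1$ and $h(1)=0$. If $L$ is $\kappa$-conditioned, then*
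$$
D(L)\ge\sqrt{\frac{2K}{\kappa(\kappa+1)}}-\frac54 .
$$

*Proof.* Convexity and monotonicity give $F_2\ge2h((1-p_3)/2)$ and $V_2=2h(1/2)$. Extending the chord of $h$ over $[1/2,1]$ shows that $h(t)\ge V_2(1-t)$ for $t\le1/2$. Hence
$$
F_2\ge V_2(1+p_3). \tag{3}
$$

Take the points $z_n$ of Lemma 2 for $F_2$. At $z_n$, one of $L_1,L_2$ is at most $F_2(z_n)/2$. It can therefore be brought arbitrarily close to $0$ along a path of length at most $\sqrt{F_2(z_n)/2}$, and the other loss is then arbitrarily close to $1$. Item 2 yields $1\le V_2+\kappa V_2$, so $V_2\ge1/(\kappa+1)$. Together with (2) for $k=1$, this also shows that $\kappa\ge1$.

Now let $0<s<s_0:=(2\kappa(\kappa+1)K)^{-1/2}$. As in the previous proof, there are points with $L_3\le(1-s)^2$ and $F_2\le V_2+2\kappa s^2+o(1)$. By (3), they eventually satisfy
$$
p_3\le2\kappa(\kappa+1)s^2+o(1)<1/K .
$$
Thus $h(1/K)\le(1-s)^2$. Letting $s\to s_0$, we get
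$$
D(L)\ge K-1-Kh(1/K)\ge2Ks_0-Ks_0^2-1,
$$
and $Ks_0^2\le1/4$. ∎

By [5, Lemma 2], the standardised Fisher–Rao loss has defect
$$
K-1-\frac{4K}{\pi^2}\Big(\arccos\frac1{\sqrt K}\Big)^2=\frac4\pi\sqrt K+O(1).
$$
At $\kappa=1$, Proposition 4 gives the lower bound $\sqrt K-5/4$. No choice of $h$ and of metric can therefore gain more than a factor $4/\pi$ asymptotically.

## 4 The Stick-Breaking Loss

### 4.1 Loss Function

To approach Proposition 3, we have to leave the class of Proposition 4. The MAE and Hellinger losses can be written as $1-z_y/\|z\|_1$ and $1-z_y/\|z\|_2$, with $z$ proportional to $p$ and to $\sqrt p$, respectively. We keep this form and change the norm. Generating losses from norms and support functions is a known device [12, 13].

Fix weights $\frac12=\varepsilon_1\ge\varepsilon_2\ge\dots\ge\varepsilon_K=:\varepsilon>0$. On the chamber $\mathcal C:=\{\lambda\mid\lambda_1\ge\dots\ge\lambda_K>0\}$, put $\Lambda_k:=\lambda_1+\dots+\lambda_k$ and
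$$
\Phi(\lambda):=\lambda_1+\sum_{k=2}^K\varepsilon_k\lambda_k\log\frac{\Lambda_k}{\Lambda_{k-1}}. \tag{4}
$$
Extend $\Phi$ to $\overline{\mathcal C}$ by continuity, and then to $\mathbb R^K$ by sorting absolute values. We show below that $\Phi$ is a norm. With $N$ its dual norm, we define the *stick-breaking loss* as
$$
L_y(z):=1-\frac{z_y}{N(z)},\qquad z\in\Delta. \tag{5}
$$
Through $u=z/N(z)$, we identify $\Delta$ with $\Sigma:=\{u\in(0,\infty)^K\mid N(u)=1\}$, on which $L_y=1-u_y$.

The name refers to the ratios $r_k:=\lambda_k/\Lambda_k$. We also use $t_k:=\lambda_k/\Lambda_{k-1}$, for $k\ge2$, and the functions
$$
\varphi(t):=\log(1+t)+\frac t{1+t},\qquad\psi(t):=\frac{t^2}{1+t}.
$$
They satisfy $\psi'(t)=t\varphi'(t)$ and $\psi(t_k)=t_k-r_k$. The Euclidean gradient of formula (4) is
$$
w(\lambda)=e^{(1)}+\sum_{k=2}^K\varepsilon_k\Big(\varphi(t_k)\,e^{(k)}-\psi(t_k)\,\mathbf 1_{\{1,\dots,k-1\}}\Big). \tag{6}
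$$
Finally, with all quantities of index $K+1$ set to zero, let
$$
b_k:=\sum_{j\ge k}\frac{\lambda_j-\lambda_{j+1}}{\Lambda_j}=\sum_{j\ge k}(r_j-t_{j+1})=r_k-\sum_{j>k}\psi(t_j). \tag{7}
$$
The *blocks* of $\lambda\in\mathcal C$ are the maximal sets of indices on which it is constant. Note that $b_k$ is non-increasing in $k$ and constant on blocks.

**Lemma 5.**

1. *On $\mathcal C$, we have $w_k-w_{k+1}\ge2\varepsilon(b_k-b_{k+1})$ for $1\le k\le K$. In particular, $w_k\ge2\varepsilon b_k>0$.*
2. *The function $\Phi$ is a norm. For $\lambda\in\mathcal C$, the subdifferential $\partial\Phi(\lambda)$ is the convex hull of the vectors obtained by permuting $w(\lambda)$ within blocks, and is contained in $\Sigma$.*
3. *Each $u\in\Sigma$ belongs to $\partial\Phi(\lambda)$ for exactly one $\lambda=\lambda(u)\in\Delta$, and the map $u\mapsto\lambda(u)$ is locally Lipschitz.*

*Proof.* For $k\ge2$, we have $\varphi(t_k)=r_k-\log(1-r_k)\ge2r_k$. Also $\varphi(t)+\psi(t)=t+\log(1+t)\le2t$, and $1=2\varepsilon_1r_1$. So (6) gives
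$$
w_k-w_{k+1}\ge2\varepsilon_kr_k-2\varepsilon_{k+1}t_{k+1}\ge2\varepsilon_k(r_k-t_{k+1})\ge2\varepsilon(b_k-b_{k+1}).
$$
This proves item 1.

The $k$-th term of (4) is $\varepsilon_k\Lambda_{k-1}t_k\log(1+t_k)$, whose Euclidean Hessian is $\varepsilon_k\Lambda_{k-1}\varphi'(t_k)\,dt_k^2\succeq0$. Formula (4) is thus convex and homogeneous. Let $\nu^*$ be the decreasing rearrangement of the absolute values of $\nu\in\mathbb R^K$, and let $w'$ be a signed permutation of $w(\lambda)$. By item 1 and the rearrangement inequality,
$$
\langle w',\nu\rangle\le\langle w(\lambda),\nu^*\rangle\le\Phi(\nu^*)=\Phi(\nu).
$$
Equality is approached, for suitable $w'$, as $\lambda\to\nu^*$. So $\Phi$ is a supremum of linear functions. It is even and at least $\|\cdot\|_\infty$, hence a norm.

The subdifferential of a finite convex function is the convex hull of the limits of its gradients at nearby points [14, Theorem 25.6]. This gives the description of $\partial\Phi(\lambda)$. For $\lambda\ne0$, we also have
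$$
\partial\Phi(\lambda)=\{u\mid N(u)=1,\ \langle u,\lambda\rangle=\Phi(\lambda)\}.
$$
Since $w(\lambda)$ is positive, item 2 follows.

By duality, every $u\in\Sigma$ belongs to $\partial\Phi(\lambda)$ for some $\lambda\ne0$. No entry of $\lambda$ is negative, since changing its sign would increase $\langle u,\lambda\rangle$ and preserve $\Phi(\lambda)$. If $\lambda_j=0$, then $\Phi(\lambda+se^{(j)})=\Phi(\lambda)+O(s^2)$, which contradicts $u_j>0$. We may thus normalise $\lambda$ to lie in $\Delta$.

As $\partial\Phi$ has closed graph, these vectors $\lambda$ stay in a compact convex subset of $\Delta$ when $u$ stays in a compact subset of $\Sigma$. Since $t_2,\dots,t_K$ are coordinates on $\Delta$, the Hessian of (4) is positive definite on $\Delta$. Being convex and given by finitely many such pieces, $\Phi$ is strongly convex on that compact subset. Hence $\langle u-u',\lambda-\lambda'\rangle\ge c\|\lambda-\lambda'\|_2^2$ there, for some $c>0$. This gives both uniqueness and the Lipschitz property. ∎

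Consequently, $N$ has the locally Lipschitz gradient $\lambda/\Phi(\lambda)$ on the open orthant, so (5) has the regularity required in Section 2. The tangent space of $\Sigma$ at $u$ is $\lambda(u)^\perp$.

### 4.2 Metric

For $\lambda\in\mathcal C$, define the matrix
$$
G_{ij}(\lambda):=\delta_{ij}-\min\{b_i,b_j\}, \tag{8}
$$
and extend it to all positive $\lambda$ by permuting indices. Since $b$ is constant on blocks, the way ties are broken does not matter. So $G$ is continuous and piecewise smooth, and hence locally Lipschitz.

Let $\lambda\in\mathcal C$, and let $P$ be the orthogonal projection onto the vectors with zero sum on each block. For a block $I$ other than the first, let $m$ be its size, $U$ the set of indices preceding it, and $A:=\sum_{j\in U}\lambda_j/\lambda_k$ for $k\in I$. The ratios $t_k$ with $k\in I$ are then $1/A,\dots,1/(A+m-1)$. Define $\rho>0$ and $v_I$ by
$$
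\rho^2:=\sum_{k\in I}\psi(t_k)=\frac1A-\frac1{A+m},\qquad v_I:=\rho\Big(\frac Am\mathbf 1_I-\mathbf 1_U\Big). \tag{9}
$$
The $v_I$ are weighted Helmert contrasts. Similar vectors appear in Liu's analysis of the independence sampler [15]. Sums over $I$ below omit the first block.

**Lemma 6.** *We have $G=P+\sum_Iv_Iv_I^{\mathsf T}$. In particular, $G$ is positive semidefinite, with range $\lambda^\perp$.*

*Proof.* Consider the entry $(i,j)$ of the right-hand side, with $i\le j$. Let $I$ be the block of $j$, and $k$ its last index. Earlier blocks contribute nothing, and later blocks contribute $\sum_{l>k}\psi(t_l)$. The remaining contribution is
$$
-\frac{\rho^2A}m\quad\text{if }i\in U,\qquad\delta_{ij}-\frac1m+\frac{\rho^2A^2}{m^2}\quad\text{if }i\in I.
$$
Both expressions equal $\delta_{ij}-1/(A+m)=\delta_{ij}-r_k$. If $I$ is the first block, $P$ alone contributes $\delta_{ij}-r_k$. By (7), the total is $\delta_{ij}-b_k=G_{ij}$.

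A basis of the range of $P$, together with the $v_I$, consists of $K-1$ linearly independent vectors orthogonal to $\lambda$. This proves the second claim. ∎

We can now define a locally Lipschitz Riemannian metric on $\Sigma$ by
$$
g(G\xi,G\xi'):=\xi^{\mathsf T}G\xi',\qquad G=G(\lambda(u)).
$$
In this metric, $\nabla L_i=-Ge^{(i)}$ and $\|\nabla L_i\|^2=1-b_i$. The formulas (4) and (8) were chosen so that $g$ is flat wherever the blocks do not change, which makes the Hessians explicit.

**Lemma 7.** *For every $i$, we have $0\preceq\operatorname{Hess}L_i\preceq\frac1{2\varepsilon}g$.*

*Proof.* There are finitely many orderings and block partitions. By symmetry, it suffices to consider the points $u$ for which $\lambda(u)$ lies in $\mathcal C$ and has a given partition into blocks. Such vectors $\lambda$ are parametrised by the numbers $A$, one for each block after the first, which range over an open set.

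By Lemma 5, these points are $u=\bar w+\zeta$. Here $\bar w=w-Pw$ is the blockwise average of $w$, and $\zeta$ ranges over a polytope in the range of $P$ that varies continuously with $\lambda$. By Fubini's theorem, the points with $\zeta$ on the boundary of this polytope form a null set, which we discard.

The terms of (6) that come from the first block are constant. Those that come from another block $I$ contribute $a\mathbf 1_I-Q\mathbf 1_U$ to $\bar w$, where
$$
Q=\sum_{k\in I}\varepsilon_k\psi(t_k),\qquad ma=\sum_{k\in I}\varepsilon_k\big(\varphi(t_k)-j_k\psi(t_k)\big),
$$
and $j_k$ is the number of indices of $I$ before $k$. Both depend only on the number $A$ of this block, and $dQ/dA<0$. Since
$$
d\varphi(t_k)=\frac{d\psi(t_k)}{t_k}=(A+j_k)\,d\psi(t_k),
$$
we obtain $m\,da=A\,dQ$. Replace $A$ by a coordinate $s_I$ with $ds_I=dQ/\rho$. Then
$$
du=d\zeta+\sum_Iv_I\,ds_I .
$$
Thus $(\zeta,s)$ is a smooth chart of $\Sigma$ near $u$. With orthonormal coordinates for $\zeta$, Lemma 6 says that the Jacobian $J$ of $(\zeta,s)\mapsto u$ satisfies $JJ^{\mathsf T}=G$. Therefore $g$ is the Euclidean metric in this chart.

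As $v_I$ depends only on $s_I$,
$$
\operatorname{Hess}L_i=-\sum_I\frac{d(v_I)_i}{ds_I}\,ds_I^2 .
$$
The coefficient of $ds_I^2$ vanishes if $i$ comes after $I$. For $i\in U$, it is
$$
\frac{d\rho}{ds_I}=\frac12\,\frac{d(\rho^2)}{dQ}=\frac12\,\frac{\sum_{k\in I}d\psi(t_k)/dA}{\sum_{k\in I}\varepsilon_k\,d\psi(t_k)/dA}\in\Big(0,\frac1{2\varepsilon}\Big],
$$
because all the derivatives in the last quotient are negative. For $i\in I$, differentiating (9) shows that it is
$$
-\frac d{ds_I}\Big(\frac{\rho A}m\Big)=\frac A{2A+m}\,\frac{d\rho}{ds_I},
$$
which lies in the same interval. ∎

### 4.3 The Optimal Trade-off

**Proposition 8.** *The stick-breaking loss is standardised, the metric $g$ is admissible, and the loss is convex for $g$. Its defect is*
$$
D(L)=\sum_{k=2}^K\varepsilon_k\log\frac k{k-1}.
$$
*If all weights equal $1/2$, it is $2$-conditioned. If $\varepsilon_1=\dots=\varepsilon_n=1/2$, it is $\frac{n+1}{n\varepsilon}$-conditioned.*

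*Proof.* On $\Sigma$, we have $0<u_i\le\Phi(e^{(i)})=1$. From $\Phi\ge\|\cdot\|_\infty$ we get $N\le\|\cdot\|_1$ and $N(e^{(j)})=1$. So $L$ is standardised, and the infimum of $\sum_iu_i$ on $\Sigma$ is $1$. Its supremum is $\Phi(\mathbf 1)$, attained on $\partial\Phi(\mathbf 1)$, and (4) gives the defect.

For the remaining claims, sort the indices so that $\lambda(u)\in\mathcal C$. Each $u_i$ is a convex combination of the $w_k$ in its block, on which $b$ is constant. Hence $u_i\ge2\varepsilon b_i$ by Lemma 5. The gradient flow of $\sum_i\nu_iL_i$ is $\dot u=G\nu$, so
$$
\dot u_i\ge-\|\nu\|_1b_i\ge-\frac{\|\nu\|_1}{2\varepsilon}u_i .
$$
On bounded time intervals, the flow therefore stays in a compact subset of $\Sigma$. This proves admissibility.

Lemma 7 gives convexity and $\beta=1/(2\varepsilon)$. If $\varepsilon_k=1/2$, then (6) and (7) give
$$
w_k\ge r_k-\sum_{j>k}\psi(t_j)=b_k .
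$$
If $k>n$, then $b_k\le r_k\le1/(n+1)$. So $1-b_k\ge\theta(1-w_k)$ for all $k$, with $\theta=1$ in the first case of the statement and $\theta=n/(n+1)$ in the second. Taking convex combinations within a block, we obtain
$$
\|\nabla L_i\|^2=1-b_i\ge\theta(1-u_i)=\theta L_i .
$$
Thus (1) holds with $\mu=\theta/2$. ∎

**Theorem 9.** *For every $K\ge2$,*
$$
\tfrac12\log K-0.02\le D^*(K,2)\le\tfrac12\log K .
$$
*For every $K\ge2$ and $\kappa\ge2$,*
$$
\frac{\log K-0.04}\kappa\le D^*(K,\kappa)\le\frac{2\log K}\kappa .
$$
*For fixed $\kappa\ge2$ and $K\to\infty$,*
$$
D^*(K,\kappa)=\frac{\log K}\kappa+O(\log\log K).
$$
*All the upper bounds are achieved by losses that are convex for the corresponding metric.*

*Proof.* Since $\frac12\log\frac{k+1}k=\operatorname{artanh}\frac1{2k+1}>\frac1{2k+1}$, the difference
$$
\frac12\log K-\sum_{k=1}^{K-1}\frac1{2k+1}
$$
increases with $K$. Its limit is $1-\log2-\gamma/2<0.02$, where $\gamma$ is Euler's constant. For $\kappa\ge2$, we have $\frac1{k\kappa+1}\ge\frac2\kappa\cdot\frac1{2k+1}$. All the lower bounds now follow from Proposition 3.

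For the upper bounds, we apply Proposition 8. Taking all weights equal to $1/2$ gives $D=\frac12\log K$. This proves the first statement, and the second for $2\le\kappa\le4$. For $\kappa>4$, take $n=1$ and $\varepsilon_k=2/\kappa$ for $k\ge2$.

Finally, fix $\kappa>2$ and let $n=\lceil\log K\rceil$. Take $\varepsilon_k=1/2$ for $k\le n$, and $\varepsilon_k=(n+1)/(n\kappa)$ for $k>n$, which is at most $1/2$ when $K$ is large. The resulting loss is $\kappa$-conditioned, with
$$
D(L)\le\frac12\log n+\frac{\log K+1}\kappa .\qquad∎
$$

Table 1 compares the defects. The stick-breaking and Hellinger losses satisfy (1) with the same constants, $\mu=1/2$ and $\beta=1$. By Proposition 1, at fixed $\alpha$, their worst-case degradations have orders $\log K/K$ and $1/\sqrt K$, respectively.

**Table 1.** Condition numbers and defects of standardised losses.

| Loss function | $\kappa$ | $D$ | $K=10$ | $K=100$ | $K=1000$ |
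|---|---|---|---|---|---|
| MSE | $1$ | $(K-1)/2$ | 4.50 | 49.50 | 499.50 |
| Fisher–Rao | $1$ | $\frac4\pi\sqrt K+O(1)$ | 2.68 | 11.35 | 38.86 |
| Hellinger | $2$ | $\sqrt K-1$ | 2.16 | 9.00 | 30.62 |
| Stick-breaking ($\varepsilon_k=1/2$) | $2$ | $\frac12\log K$ | 1.15 | 2.30 | 3.45 |
| Lower bound | $2$ | $\sum_{k=1}^{K-1}\frac1{2k+1}$ | 1.13 | 2.28 | 3.44 |
| MAE | $\infty$ | $0$ | 0 | 0 | 0 |

The gain does not come from making mistakes cheap. If $z_j\ge z_y$ for some $j\ne y$, then $2u_y\le\Phi(e^{(j)}+e^{(y)})\le1+\frac12\log2$. Every misclassification thus costs more than $0.32$, whatever the value of $K$.

The loss also recovers class probabilities. For $\nu\in\Delta$, the gradient $-G\nu$ of the conditional risk $\sum_i\nu_iL_i$ vanishes exactly when $\lambda(u)=\nu$. In that case $\langle u,\nu\rangle=\Phi(\nu)$, so every stationary point is a global minimiser. By Lemma 5, it satisfies $z_i>z_j$ whenever $\nu_i>\nu_j$.

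## 5 Conclusion and Perspectives

We have shown that, for standardised losses, no choice of geometry removes the trade-off observed in [5]. The Fisher–Rao loss is close to optimal among convex functions of the labelled probability. Outside that class, its defect of order $\sqrt K$ can be reduced to $\frac12\log K$ by allowing condition number $2$, and this is optimal up to an additive $0.02$.

The range $1\le\kappa<2$ remains open. There, Proposition 3 gives a lower bound of order $\log K$, and the Fisher–Rao loss gives an upper bound of order $\sqrt K$. In particular, we do not know whether a convex squared Riemannian distance can be standardised and have logarithmic defect. Moreover, our notion of speed concerns descent in the output space. The behaviour of the stick-breaking loss and its metric when combined with a neural network has not been tested here.

## Appendix A: The Role of Standardisation

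Proposition 3 can fail for losses that penalise some uncertain outputs more than confident mistakes. The following example is a variant of the symmetrised cosine loss in [8].

Let $c_0,\dots,c_K$ be unit vectors forming a regular simplex centred at the origin of $\mathbb R^K$. Let $M$ be the open spherical simplex spanned by $c_1,\dots,c_K$, with the round metric, and put $L_i(z)=\frac12(1-\langle z,c_i\rangle)$. Gradient flows move along great circles towards points of $\overline M$, without reaching them in finite time, so the metric is admissible.

We have $\sum_iL_i=\frac12(K+\langle z,c_0\rangle)$ and $\langle z,c_0\rangle<0$ on $M$, so $D\le1/2$. Moreover, $\langle z,c_0\rangle\le\langle z,c_i\rangle$ on $M$, whence $2\langle z,c_i\rangle\ge-\|c_0+c_i\|_2\ge-\sqrt2$. Thus (1) holds with $\beta=1/2$ and $\mu=(1-1/\sqrt2)/4$, and the loss is $7$-conditioned for every $K$. It is neither standardised nor convex for this metric.
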